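# Near-Optimal Round Complexity of Split Federated Learning with Unstable Clients: How Round-Trip and Aggregation Failures Interact

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split federated learning (SFL), a client-side gradient reaches the servers only after an activation upload, a gradient download and an aggregation upload. Wei et al. bounded the effect of failures of these three links on one algorithm. We characterize the number of rounds that the best protocol needs to find an $\varepsilon$-stationary point of a smooth nonconvex loss. In our model, failures are independent with known probabilities, and each exchange yields one fresh stochastic gradient of bounded variance. The result allows arbitrary data heterogeneity, client-specific failure probabilities, client weights up to $1/2$, any cohort size $K$ and any aggregation interval. It holds whenever $\varepsilon^2$ is below a constant multiple of the smoothness times the initial gap. For a common cut layer, our upper and lower bounds differ by a factor that is polylogarithmic in the network parameters and independent of $\varepsilon$. The lower bound covers all randomized protocols in high dimension. Aggregation failures drop out of the $\varepsilon^{-4}$ term, but they combine with round-trip failures to create terms of order $\varepsilon^{-3}K^{-1/2}$ and $\varepsilon^{-7/3}K^{-1/3}$. Even with exact gradients, this interaction can raise the optimal dependence on the number of clients from $N^{1/2}$ to $N^{2/3}$.

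## I. Introduction

SFL [2] places the first layers of a model on the clients and the remaining layers on an edge server. A Fed server periodically combines the client-side parts. A client therefore needs a round trip to the edge server for every gradient, and a third transmission to report what it has learned.

Wei et al. [1] observed that these three transmissions fail separately and harm training differently. They proved a convergence bound for an importance-weighted method and optimized that bound over client sampling and model splitting. Such a bound does not tell which losses are caused by the network and which by the method. In particular, it leaves open whether failures do more than reduce the number of messages that arrive.

We show that they do. The **main challenge** is that, under heterogeneous data, a gradient says little about the global descent direction unless it can be compared with a recent gradient of the same client. It must also be reported before the model has moved on. Progress thus depends on *triple coincidences*: two round trips and one report by one client, close together in time. Our contributions are as follows.

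- We determine the minimax round complexity of SFL with three unreliable links, in the gradient-exchange model of Section III. The characterization is tight up to logarithmic factors when the number of distinct cuts is bounded (Theorem 1). It is not confined to the limit $\varepsilon\to0$.
- We prove that triple coincidences limit every protocol, including those with adaptive sampling, buffering and local steps. This gives an $N^{2/3}$ barrier and regimes in which the complexity scales as $\varepsilon^{-7/3}$ and $\varepsilon^{-3}$ (Corollary 2).
- We give a protocol that attains the characterization without any bound on gradient norms or client dissimilarity.

Section II discusses earlier work and Section III defines the model. Section IV states the results, Section V develops the protocol, and Section VI compares rates. Section VII concludes. The appendices prove the lower bound.

## II. Related Work

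**Convergence analysis of SFL.** Upper bounds with reliable links appear in [3], [4]. The closest work is [1], from which we take the three-failure model. Its analysis assumes bounded second moments and gives no converse.

**Variance reduction.** For smooth nonconvex sums of $N$ functions, SAGA [5] and SCAFFOLD [6] have an $N^{2/3}$ dependence. SPIDER [7] and nested variance reduction [8] reach $N^{1/2}$, up to logarithms, by evaluating a chosen component at two points. Our dyadic schedule follows the nesting idea of [8], and our normalized steps follow [7]. Restricted access to component indices was studied for convex sums in [14].

**Lower bounds.** Chains of hidden directions come from [9], and the $\varepsilon^{-4}$ stochastic bound from [10]. Peng, Tang and Jia [11] proved the $N^{1/2}$ bound for individually smooth sums by spreading each hidden direction weakly over all components. Rule B in Appendix B is a Gaussian version of their idea. Rule D uses the alternating construction of [12]. Intermittent communication and heterogeneous computation times are treated in [13] and [15]. These models do not have separate random links for obtaining and for reporting a gradient. That combination is handled by Rule C.

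**Client sampling.** The sampling rules of [1], [17] minimize variance terms of a fixed update. Dorn et al. [16] use client-specific refresh times and dyadic client groups to track drifting convex objectives. We also refresh different groups at different rates.

## III. Preliminaries and System Model

### A. The SFL Framework

There are $N\ge2$ clients with weights $0<m_i\le 1/2$ summing to one. The loss is $f=\sum_i m_if_i$. The model has $L$ layers, and client $i$ holds layers $1,\dots,L_c^i$. Round $t=1,2,\dots$ has four steps.

*1) Selection.* The servers select at most $K\le N$ distinct clients and reliably send each of them any message. For each selected client $i$, a query point is formed. The servers choose its server-side layers, and the client chooses its client-side layers. A stochastic gradient $g$ of $f_i$ at this point is drawn with a fresh mini-batch.

*2) Activation upload.* With probability $1-p_i>0$, the servers learn the server-side part of $g$.

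*3) Gradient download.* If the upload succeeded, then with probability $1-\varphi_i>0$ the client learns the client-side part of $g$.

*4) Aggregation.* If the interval $I$ divides $t$, each selected client sends a *report*, which may contain its entire memory. The report arrives with probability $1-a_i>0$.

All link outcomes are independent of each other and of the mini-batches. Past outcomes may be public.

### B. Protocols

The two servers share their information. All parties may randomize, have unlimited memory and computation, and know the network parameters and the constants in Section IV. No other information flows. In particular, activations and loss values are not used as a side channel. The algorithm of [1] is a protocol in this sense.

Throughout, $c$ and $C$ denote positive absolute constants, which we do not optimize, and $\Lambda=\log_2(2N)$.

## IV. Convergence Analysis

**Assumption 1** (Smoothness). *Each $\nabla f_i$ is $\beta$-Lipschitz, and $f(0)-\inf f\le\vartheta$.*

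**Assumption 2** (Bounded variance). *Stochastic gradients are unbiased, and their layer-$j$ part has variance at most $\sigma_j^2$.*

Let $R^*$ be the least $R$ with the following property. For all layer dimensions, there is a protocol whose servers, after $R$ rounds, output $w$ with $\|\nabla f(w)\|\le\varepsilon$ with probability at least $2/3$ on every instance satisfying the assumptions. The accuracy parameter of [1] corresponds to our $\varepsilon^2$. Put $\kappa=\beta\vartheta/\varepsilon^2$.

The cuts divide the layers into consecutive *blocks*; a common cut gives two. For a block $B$, let $\sigma_B^2=\sum_{j\in B}\sigma_j^2$. A *group* $G=(B,S)$ consists of a block and a nonempty set of clients that all have $B$ on the same side of their cut. Define

$$n=|S|,\qquad k=\min\{K,n\},\qquad M=n\min_{i\in S}m_i,\qquad b=1+M\sigma_B/\varepsilon .$$

The link parameters of the group are as follows, and $\lambda=\min\{s,\alpha\}$.

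| Side of $B$ | $s$ | $\alpha$ | $I_G$ |
|---|---|---|---|
| Client | $\max_{i\in S}(1-p_i)(1-\varphi_i)$ | $\max_{i\in S}(1-a_i)/I$ | $I$ |
| Server | $\max_{i\in S}(1-p_i)$ | $1$ | $1$ |

The *start-up cost* and the *step cost* of $G$ are

$$\Phi_G=\frac{n}{k\lambda}+\frac{b^2}{ks},\tag{1}$$

$$\Psi_G=I_G+\frac{\sqrt n}{k\lambda}+\frac{b^2}{ks}+\frac{b}{\sqrt{ks\alpha}}+\Big(\frac{b}{ks^2}\Big)^{1/2}+\Big(\frac{b}{ks^2\alpha}\Big)^{1/3}.\tag{2}$$

The numbers $1/s$, $1/\alpha$ and $b^2/(ks)$ are at most $\Phi_G$, so $\Psi_G\le6\Phi_G$.

For each block, partition the clients by side and by the dyadic intervals containing their weight and their two link parameters. Call the resulting groups *classes*, and let $H$ be their total number. Each block has at most $2(1+\log_2(1/\rho))^3$ classes, where $\rho$ is the smallest of the numbers $m_i$, $(1-p_i)(1-\varphi_i)$ and $1-a_i$.

**Theorem 1.** *There is an absolute constant $C_0$ such that, in the model of Section III and for $\kappa\ge C_0$,*

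$$\frac{c}{\Lambda}\,\bar R\ \le\ R^*\ \le\ CH^4\Lambda^3\,\bar R,\qquad \bar R=\max_G\big(\Phi_G+\kappa M\Psi_G\big).$$

*Both inequalities also hold with the maximum restricted to the $H$ classes.*

*Proof.* See Section V for the upper bound and Appendices A and B for the lower bound. ∎

The last four terms of (2) have a common origin. Define

$$J(r)=\frac{ksr}{b^2}\,\min\{1,\alpha r\}\,\min\{1,sbr\}.\tag{3}$$

This is the minimum of four increasing monomials, and the solution of $J(r)=1$ is the largest of those four terms. Informally, a step lasting $r$ rounds produces $ksr$ gradients. The first minimum is the fraction reported within the step. The second is the fraction whose client also obtained a gradient in the last $b$ steps. About $b^2$ gradients must pass both tests.

Below, $\tilde\Theta$ hides only powers of $\Lambda$.

**Corollary 1.** *Let $\kappa\ge C_0$, and suppose that all clients have the same weight, failure probabilities and cut $1\le L_c<L$. Let $\Psi_c,\Psi_s$ be (2) for the two blocks with $n=N$, $k=K$ and $M=1$. With $s=(1-p)(1-\varphi)$ and $\alpha=(1-a)/I$,*

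$$R^*=\tilde\Theta\Big(\frac{N}{K\min\{s,\alpha\}}+\kappa(\Psi_c+\Psi_s)\Big).$$

*Proof.* Here $H=2$ and $M=n/N$. The quantities $n/k$ and $b$ are nondecreasing in $n$, so (1) and $M\Psi_G$ are maximized at $n=N$, up to constants. The second term of (1) is absorbed by $\kappa\Psi_G$. ∎

Write $\sigma_c,\sigma_s$ for the noise levels of the two blocks.

**Corollary 2.** *In Corollary 1, let $K=N$, $I=1$ and $\kappa\ge\max\{C_0,\sqrt N\}$.*

*(i) Suppose that gradients are exact and $0<x\le N^{-1/2}$. If $(s,\alpha)$ is $(x,1)$ or $(1,x)$, then $R^*=\tilde\Theta(\kappa N^{1/2}/(Nx))$. If $s=\alpha=x$, then $R^*=\tilde\Theta(\kappa N^{2/3}/(Nx))$.*

*(ii) Suppose that $s=\alpha=1/N$ and $\sigma_s\le\sigma_c$, and let $b=1+\sigma_c/\varepsilon$. Then*

$$R^*=\begin{cases}\tilde\Theta(\kappa N^{2/3}b^{1/3}),& b\le N^{1/4},\\ \tilde\Theta(\kappa N^{1/2}b),& N^{1/4}\le b\le N^{1/2},\\ \tilde\Theta(\kappa b^2),& b\ge N^{1/2}.\end{cases}$$

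*Proof.* In both parts $\Psi_s\le\Psi_c$ and the start-up cost is dominated. Substitute the parameters into (2). ∎

The first three insights concern the setting of Corollary 1.

**Insight 1.** The three failures enter at different orders. The $\varepsilon^{-4}$ term contains $p$ for both blocks and $\varphi$ for the client-side block. It contains neither $a$ nor $I$, because a client can keep its gradients until a report succeeds. The product $(1-p)(1-\varphi)(1-a)$ first appears at order $\varepsilon^{-3}$, under a square root.

**Insight 2.** Selecting proportionally more clients need not compensate for unreliable links. The last three terms of (2) decrease only as $K^{-1/2}$ or $K^{-1/3}$.

**Insight 3.** At equal noise levels, $\Psi_s\le\Psi_c$. Hence $\Psi_c+\Psi_s$ changes only by a constant factor if $\Psi_s$ is evaluated at the noise level of the whole model. The cut then enters only through $\sigma_c$. The preference for shallow cuts found in [1] therefore holds for the minimax round complexity, up to logarithms. The gain stops once $\sigma_c\le\varepsilon$.

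**Insight 4.** Our protocol budgets rounds to a class in proportion to $M\Psi_G$. Consider client-side classes with $n\ge K$ and exact gradients in which the last term of (2) dominates. The budget per client is then proportional to $m_i[(1-p_i)^2(1-\varphi_i)^2(1-a_i)]^{-1/3}$.

## V. Solution Approach

Sections V-A and V-B treat one class in normalized units. There are $n$ clients with $1$-Lipschitz vector fields $V_i$, whose mean is $V$. At most $k\le n$ clients are selected per round. With probability $s$, a selected client obtains a *response*: an unbiased estimate of $V_i$ at its query point, with variance at most $b^2$, where $b\ge1$. In rounds divisible by $I_G$, its report arrives with probability $\alpha I_G$. The quantities $\Phi,\Psi,J$ are given by (1)–(3).

### A. Estimating Gradient Differences

**Lemma 1.** *Let $D\ge I_G$ and $\ell\ge1$ be integers, with $\ell=1$ or $s\ell D\le1$. Given an anchor $x$, one can answer up to $\ell$ adaptively chosen queries $x'$ with $\|x'-x\|\le\Delta$ in $O(\Lambda\ell D)$ expected rounds. Each answer is conditionally unbiased for $V(x')-V(x)$. Its mean squared error is at most*

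$$C\,\frac{\Delta^2+b^2/\max\{1,sD\}}{k\,\min\{1,s\ell D\}\,\min\{1,sD\}\,\min\{1,\alpha D\}}.\tag{4}$$

*Proof.* Put $\nu=\max\{1,\lfloor sD\rfloor\}$.

*Preparation.* For each client $i$ and integer $q\ge1$, place $i$ in cohort $q$ independently with probability $2^{-q}k/n$. Serve the cohorts separately, in batches of at most $k$. The expected number of batches is at most $\sum_q(2^{-q}+\min\{1,2^{-q}k\})=O(\Lambda)$.

Each member of cohort $q$ makes $\ell D$ attempts at $x$. If at least $\nu$ succeed, it stores the mean $Y_{iq}$ of the first $\nu$ responses as a *token*. Let $Z_{iq}$ indicate that this token exists. Tokens are independent, and

$$\Pr(Z_{iq}=1)=2^{-q}P_0k/n,\qquad P_0=\Pr(\mathrm{Bin}(\ell D,s)\ge\nu).$$

*Query.* Each client that belongs to some cohort makes $D$ attempts at $x'$. It then tries to report in the next $\lceil D/I_G\rceil$ aggregation rounds. This takes at most $3D$ rounds per batch.

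Call the client *active* if at least $\nu$ attempts and one report succeed. Let $P_1$ be the probability of this event, and let $Y_i'$ be the mean of its first $\nu$ responses. For a client in no cohort, the servers decide activity by tossing a coin with the same probability $P_1$. Activity is thus independent of all tokens.

Let $q_i$ be one plus the number of earlier queries at which $i$ was active. The answer is

$$\frac1{kP_0P_1}\sum_{i\text{ active}}2^{q_i}Z_{iq_i}\,(Y_i'-Y_{iq_i}).$$

Nothing else in the reports is used.

*Analysis.* Each token slot is inspected at most once. Condition on all earlier activity indicators and on everything used in earlier answers. Then $x'$ and the $q_i$ are fixed, and the slots $(i,q_i)$ still have their original independent laws. The contributions of the clients are therefore independent. That of client $i$ has mean $(V_i(x')-V_i(x))/n$ and second moment at most

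$$\frac{2^{q_i}(\Delta^2+2b^2/\nu)}{nkP_0P_1}.$$

Since $P_1\le sD$, we have $\mathbb E\,2^{q_i}\le2(1+P_1)^{\ell-1}\le2e$. Finally, a binomial median is at least the floor of the mean, and $1-(1-z)^m\ge\frac12\min\{1,mz\}$. Hence

$$P_0\ge\tfrac12\min\{1,s\ell D\},\qquad P_1\ge\tfrac14\min\{1,sD\}\min\{1,\alpha D\}.$$

These estimates give (4). ∎

### B. Tracking the Gradient of One Class

**Lemma 2.** *Let $x_0,\dots,x_P$ be chosen adaptively from earlier estimates, with $\|x_t-x_{t-1}\|\le1$. One can successively produce $\hat V_t$ with $\mathbb E\|\hat V_t-V(x_t)\|^2\le1$ in $O(\Lambda^3(\Phi+P\Psi))$ expected rounds.*

*Proof.* Let $r=\lceil\Psi\rceil$, so that $J(r)\ge1$. Let $\Delta_{\max}$ be the largest power of two not exceeding $\sqrt n$. Let $\ell$ be the largest power of two not exceeding $\max\{1,\min\{b,1/(sr)\}\}$. Since $1/(sr)\le k/\sqrt n\le\sqrt n$, we have $\ell\le\Delta_{\max}$. Also,

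$$s\ell r\ge\tfrac12\min\{1,sbr\}.\tag{5}$$

We distinguish three kinds of indices $t$.

*a) $\Delta_{\max}$ divides $t$.* Collect $\lceil2b^2/n\rceil$ responses at $x_t$ from every client and average them. The mean squared error is at most $1/2$. For a batch of $k$ clients, one response from each takes $O(\Lambda/s)$ expected rounds, and one report from each takes $O(\Lambda/\alpha)$. The cost is therefore $O(\Lambda\Phi)$.

*b) $\ell$ divides $t$, but $\Delta_{\max}$ does not.* Let $\Delta\ge\ell$ be the largest power of two dividing $t$. Add to $\hat V_{t-\Delta}$ an estimate of $V(x_t)-V(x_{t-\Delta})$. To obtain it, put $D=\min\{\Delta r,\lceil1/\lambda\rceil\}\ge I_G$ and average $\lceil\Delta r/D\rceil$ independent single-query runs of Lemma 1. The cost is $O(\Lambda\Delta r)$. By (4), the mean squared error is at most $C$ times

$$\begin{cases}\dfrac{\Delta}{k\lambda r}+\dfrac{b^2}{ksr},&\Delta r\ge1/\lambda,\\[2mm] \dfrac{\Delta}{k\alpha r}+\dfrac{b^2}{ks\alpha r^2},&1/s\le\Delta r<1/\lambda,\\[2mm] \dfrac{\Delta^2+b^2}{k(s\Delta r)^2\min\{1,\alpha r\}},&\Delta r<1/s.\end{cases}$$

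The first two expressions are at most $2$, because $\Delta\le\sqrt n$ and $r\ge\Psi$. The third is at most $3/J(r)\le3$, by (3) and (5).

*c) $\ell$ does not divide $t$.* Then $\ell\ge2$, so $\ell\le b$ and $s\ell r\le1$. Let $t_0=\ell\lfloor t/\ell\rfloor$. Add to $\hat V_{t_0}$ an answer from a run of Lemma 1 with anchor $x_{t_0}$ and parameters $\ell$, $D=r$ and $\Delta=\ell$. The same run serves all $t$ with this $t_0$. By (4) and (5), the mean squared error is at most $C/J(r)\le C$.

In b) and c), average $C\Lambda$ independent copies, which reduces each mean squared error to $1/(2\Lambda)$. Every $\hat V_t$ is the sum of one estimate of kind a) and at most $\Lambda$ differences. Their errors are martingale differences, so the total mean squared error is at most $1$.

Kind a) costs $O(\Lambda\Phi(1+P/\sqrt n))=O(\Lambda(\Phi+P\Psi))$ in total. Each of the at most $\Lambda$ scales in b) costs $O(\Lambda^2Pr)$. Kind c) costs $O(\Lambda^2(P+\ell)r)$, and there $\ell r\le1/s\le\Phi$. ∎

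### C. The Training Protocol

Put $\delta=\varepsilon/(100H)$, $\gamma=\delta/(2\beta)$ and $T=\lceil4000H\kappa\rceil$.

For a class $(B,S)$, discard responses and client reports at random so that all its clients have the same link probabilities. This loses at most a factor of two in each. For a server-side class, the servers hold the responses and no reports are needed. The fields $V_i=nm_i\nabla_Bf_i$ are $2M\beta$-Lipschitz and have noise level at most $2M\sigma_B$. Their mean is the contribution of the class to $\nabla f$.

**Algorithm 1.** Start from $w_0=0$. For $t=0,\dots,T-1$:

1. For each class such that $\lfloor1/M\rfloor$ divides $t$, give $w_t$ to its tracker from Lemma 2. The tracker measures gradients in units of $\delta$ and lengths in units of $\delta/(2M\beta)$. Classes are served one after another.
2. Assemble $g_t$ from the latest estimates of all classes.
3. Set $w_{t+1}=w_t-\gamma g_t/\|g_t\|$, or $w_{t+1}=w_t$ if $g_t=0$.

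Output a uniformly random iterate among $w_0,\dots,w_{T-1}$.

*Proof of the upper bound in Theorem 1.* Consecutive inputs of a tracker are at most one length unit apart. Each class contributes an expected estimation error of at most $\delta$ and a staleness error of at most $\delta$. Thus $e_t=g_t-\nabla f(w_t)$ satisfies $\mathbb E\|e_t\|\le2H\delta$. By smoothness,

$$f(w_{t+1})\le f(w_t)-\gamma\|\nabla f(w_t)\|+2\gamma\|e_t\|+\beta\gamma^2/2.$$

Summing over $t$ bounds the expected gradient norm of the output by $\vartheta/(\gamma T)+4H\delta+\delta/4\le\varepsilon/10$.

A tracker receives at most $1+2MT$ points, and its normalized noise level is at most $200Hb$. Both (1) and (2) grow at most quadratically in $b$. The expected number of rounds is therefore at most

$$CH^2\Lambda^3\sum_{\text{classes}}(\Phi_G+H\kappa M\Psi_G)\le CH^4\Lambda^3\bar R.$$

Stop at ten times this number. Two applications of Markov's inequality give success probability at least $4/5$. ∎

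## VI. Performance Comparison

Our comparison is analytical. Take equal weights, identical links and a common cut. With uniform sampling and a tuned step size, the bound of [1] has the leading term

$$\frac{\beta\vartheta}{\varepsilon^4}\Big[\frac{\sigma_c^2+G_c^2}{(1-p)(1-\varphi)(1-a)}+\frac{\sigma_s^2+G_s^2}{1-p}\Big],$$

where $G_c^2,G_s^2$ bound the second moments. By Corollary 1, the optimal leading term has no $G_c$, $G_s$ or $a$, and is divided by $K$.

The table gives $R^*/\kappa$ up to logarithms, for $I=1$, $\sigma_s\le\sigma_c$, $\kappa\ge\max\{C_0,\sqrt N\}$ and $b=1+\sigma_c/\varepsilon$.

| Network | $b=1$ | $b=N^{1/4}$ | $b=N^{1/2}$ |
|---|---|---|---|
| $K=1$, no failures | $N^{1/2}$ | $N^{1/2}$ | $N$ |
| $K=N$, $s=1$, $\alpha=1/N$ | $N^{1/2}$ | $N^{1/2}$ | $N^{1/2}$ |
| $K=N$, $s=1/N$, $\alpha=1$ | $N^{1/2}$ | $N^{5/8}$ | $N$ |
| $K=N$, $s=\alpha=1/N$ | $N^{2/3}$ | $N^{3/4}$ | $N$ |

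The first and last networks both complete one round trip and one report per round on average. Their complexities nevertheless differ by as much as $N^{1/4}$.

## VII. Conclusion

We have characterized the round complexity of SFL with independent upload, download and aggregation failures, up to logarithmic factors for a bounded number of distinct cuts. Buffering removes aggregation failures from the leading statistical term. At moderate accuracy, their interaction with round-trip failures can impose a polynomial cost on every protocol. Correlated failures, reuse of mini-batches, bounded client memory and the exact logarithmic factors are not addressed here.

## Appendix A. The Hard Instances

The construction hides directions $u_1,\dots,u_T$, which must be found in order. Direction $u_j$ is signalled in a shared variable $y$ and must then be written into a register $x_j$. As the registers fill, each client's gradient in $y$ accumulates private offsets. These offsets cancel in the global loss, but they hide the signal unless a recent gradient with the same offsets is available.

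Fix a smooth nondecreasing function $\Gamma$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\Gamma'\le2$. Since $\Gamma''$ is bounded,

$$\Gamma'(z)^2\le C(1-\Gamma(z)),\qquad \Gamma'(z)\le C\max\{z,0\}.\tag{6}$$

We also use the following objects.

- The map $\pi(v)=\Gamma(2-\|v\|/100)\,v$ on $\mathbb R^d$. It is the identity for $\|v\|\le100$ and vanishes for $\|v\|\ge200$. It satisfies $\|D\pi\|\le5$ and has bounded second derivative.
- The Huber function $\psi$, with $\psi(0)=0$ and $\nabla\psi(v)=v\min\{1,100/\|v\|\}$.
- A smooth compactly supported function $\omega$ with $\omega(z)=z$ for $|z|\le300$.
- The constants $\eta=10^{-5}$ and $\varepsilon_0=10^{-7}$.

Take $n$ clients, integers $T,\ell\ge1$ and a number $\theta\ge0$. When offsets are used, $n$ is even and the clients are divided into pairs $P$. Draw independent vectors $u_j,\zeta_{ij},z_{Pj},z_{P0}\sim\mathcal N(0,I_d/d)$ for $1\le j\le T$. Let $\mathcal E$ be the event that their Gram matrix is within $0.01$ of the identity in operator norm. Then $\Pr(\mathcal E)\to1$ as $d\to\infty$. Set

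$$v_{ij}=u_j+\theta\Big(\zeta_{ij}-\frac1n\sum_{i'}\zeta_{i'j}\Big).$$

Call $j\ge1$ *long* if $\ell$ divides $j$. Let $\ell_j=\ell$ for long $j$ and $\ell_j=1$ otherwise, so that $\sum_j\ell_j\le2T$. For $x_1,\dots,x_T,y\in\mathbb R^d$, define

$$\tau_j=\langle u_j,x_j\rangle-\tfrac12\|x_j\|-1,\qquad \gamma_j=\Gamma(\tau_j-\ell_j),\qquad \chi_j=(1-\gamma_j)\prod_{l<j}\gamma_l,$$

$$W_j(\tau)=\int_0^\tau\Gamma(z)\,\Gamma(\ell_j+2-z)\,dz,$$

$$O_P=20\sqrt n\,\langle z_{P0},y\rangle+\ell^2\sum_{j\text{ long}}\Gamma(\tau_j/\ell)\,\omega\big(\langle z_{Pj},y\rangle/\ell\big).$$

With a large absolute constant $C_1$, the *chain instance* is

$$F_i=\psi(y)+\sum_j\big[\eta\psi(x_j)-C_1W_j(\tau_j)\big]-\sum_j\chi_j\big\langle v_{ij}+5\eta\pi(x_j),\pi(y)\big\rangle\pm O_P.\tag{7}$$

The two clients of $P$ take opposite signs. The offset term is omitted unless stated otherwise. The mean $F$ of the $F_i$ is (7) with $u_j$ in place of $v_{ij}$ and no offset.

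**Lemma 3.** *On $\mathcal E$:*

*(i) each $F_i$ is $C(1+\theta)$-smooth;*

*(ii) $F(0)-\inf F\le CT$;*

*(iii) $\|\nabla F\|\le\varepsilon_0$ implies $\langle u_T,x_T\rangle>\|x_T\|/2$.*

*Proof.* (i) Every function of $\tau_j$ in (7) is constant for $\tau_j\le0$. Where $\tau_j\ge0$, we have $\|x_j\|\ge1$, $0.49\le\|\nabla\tau_j\|\le1.51$ and $\|\nabla^2\tau_j\|\le1/(2\|x_j\|)$. Hence the separable terms are $C$-smooth.

Each summand of $O_P$, including its factor $\ell^2$, is $C$-smooth in $(x_j,\langle z_{Pj},y\rangle)$. The only Hessian term that needs checking contains $\ell\,\Gamma'(\tau_j/\ell)\nabla^2\tau_j$, which is bounded by (6) and $\tau_j\le\|x_j\|$. The linear map from $(x,y)$ to all these arguments has norm at most $2$. So $O_P$ is $C$-smooth.

It remains to treat $\sum_j\chi_jQ_j$, where $Q_j$ is the inner product in (7). The $Q_j$ and their first two derivatives are bounded by $A=C(1+\theta)$. Regard the $\gamma_j$ as success probabilities of independent coins. Then $\chi_j$ is the probability that the first failure is at $j$. For scalars or vectors $q_j$ of norm at most $A$, the sum $\sum_j\chi_jq_j$ is affine in each $\gamma_l$. Its first and mixed second derivatives in $\gamma$ are bounded by

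$$2A\prod_{j<l}\gamma_j\qquad\text{and}\qquad 2A\prod_{j<m,\,j\ne l}\gamma_j\quad(l<m).$$

Considering the positions of the first failure and of the first two failures gives

$$\sum_l(1-\gamma_l)\prod_{j<l}\gamma_j\le1,\qquad \sum_{l<m}(1-\gamma_l)(1-\gamma_m)\prod_{j<m,\,j\ne l}\gamma_j\le1.$$

The vectors $\nabla\gamma_l$ lie in orthogonal registers, and $\|\nabla\gamma_l\|^2\le C(1-\gamma_l)$ by (6). Therefore the Hessian terms containing $\nabla\gamma_l\otimes\nabla Q_j$ or $\nabla\gamma_l\otimes\nabla\gamma_m$ have total Frobenius norm at most $CA$. The terms containing $\nabla^2\gamma_l$ form a block-diagonal matrix of norm at most $CA$. The remaining term $\sum_j\chi_j\nabla^2Q_j$ has norm at most $A$.

(ii) We have $F(0)=0$, $\psi\ge0$, $\sum_jW_j\le4T$ and $\sum_j\chi_j\le1$.

(iii) Suppose that $\|\nabla F\|\le\varepsilon_0$. Apart from $-C_1W_j$, the terms of $F$ have total $x_j$-gradient bounded by a constant independent of $C_1$. On $[1,\ell_j+1]$ we have $W_j'=1$. For $C_1$ large, it follows that no $\tau_j$ lies in $[1,\ell_j+1]$. Every $\gamma_j$ is thus locally constant, with value $0$ or $1$.

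Assume that some $\tau_j<1$, and take the first such $j$. Then $\chi_j=1$ locally. Write $x=x_j$ and $u=u_j$. We have

$$\nabla_yF=\nabla\psi(y)-D\pi(y)^\top(u+5\eta\pi(x)).$$

The second term has norm at most $5.1$. So $\|y\|<100$, and then $\|y-u\|\le0.02$.

If $x=0$, then $\nabla_xF=-5\eta y$, which is too large. Otherwise, put $\hat x=x/\|x\|$ and $\mu=C_1W_j'(\tau_j)\ge0$. Then

$$\nabla_xF=\eta\nabla\psi(x)-5\eta D\pi(x)^\top y-\mu(u-\hat x/2).$$

Suppose first that $\|x\|\ge100$. Then $\langle u-\hat x/2,\hat x\rangle=(\tau_j+1)/\|x\|\le0.02$, so the cosine between these two vectors is at most $0.05$. The first and third terms together have norm at least $99\eta$, while the second has norm at most $26\eta$. This is a contradiction.

Suppose next that $\|x\|<100$. Then

$$(\eta\|x\|+\mu/2)\,\hat x=(5\eta+\mu)(u+e),\qquad\|e\|\le0.03.$$

Taking norms gives $\|x\|\ge4.8$. Also $\langle u,\hat x\rangle\ge\|u+e\|-\|e\|\ge0.93$. Hence $\tau_j\ge0.43\cdot4.8-1>1$, again a contradiction.

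Thus all $\tau_j\ge1$, which proves (iii). ∎

For start-up costs we use the *flat instance*, with $T=1$ and $F_i(y)=\psi(y)-\langle v_{i1},y\rangle$. On $\mathcal E$ its gap is at most $1$, and $\|\nabla F\|\le\varepsilon_0$ implies $\langle u_1,y\rangle>\|y\|/2$.

## Appendix B. Proof of the Lower Bound in Theorem 1

Fix a group $(B,S)$ and a protocol that meets the definition of $R^*$ with $R$ rounds. If $n\ge3$ is odd, ignore one client. This changes $n,k,M,b$ by constant factors, so we may assume that $n=1$ or $n$ is even.

### 1) Embedding

Put $\sigma_0=\varepsilon_0M\sigma_B/(2\varepsilon)$ and $\ell=\max\{1,\lfloor\sigma_0\rfloor\}$. Then $\ell$ and $b$ agree up to constants. A *noisy* instance adds $\sigma_0\xi$ to the $y$-gradient of $F_i$, with a fresh $\xi\sim\mathcal N(0,I_d/d)$ each time.

Place all variables in block $B$. Distribute the coordinates of $y$ so that layer $j$ receives at most $2d\sigma_j^2/\sigma_B^2$ of them; this is possible for large $d$, and is not needed if $\sigma_B=0$. With $\varepsilon'=\varepsilon/\varepsilon_0$, set

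$$f_i(w)=\frac1{nm_i}\cdot\frac{\varepsilon'^2}{\beta'}\,F_i(\beta'w/\varepsilon')\quad(i\in S),\qquad f_i=0\quad(i\notin S).$$

Then $\|\nabla f\|\le\varepsilon$ is equivalent to $\|\nabla F\|\le\varepsilon_0$. Since $nm_i\ge M$, Lemma 3 shows that the chain instance satisfies both assumptions on $\mathcal E$ when

$$\beta'=\frac{cM\beta}{1+\theta},\qquad T=\Big\lfloor\frac{c'\kappa M}{1+\theta}\Big\rfloor\ge1,\tag{8}$$

for suitable absolute constants $c,c'$.

For the flat instance, take $\beta'=\beta$. Apply the factor $1/(nm_i)$ only to the linear term and the noise, and give the known rescaled term $\psi$ to all $N$ clients. This is admissible when $\kappa\ge C_0:=\varepsilon_0^{-2}$.

From now on we use normalized units. A *response* is a block-$B$ gradient obtained for a client of $S$. It is *delivered* when that client next reports, possibly in the same round. For a server-side group, we regard every selected client as reporting in every round. Gradients in other blocks vanish. Over $R$ rounds,

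$$\mathbb E[\text{responses}]\le ksR,\qquad \mathbb E[\text{reports from }S]\le k\alpha R.\tag{9}$$

We draw link coins for every client and round, whether or not the client is selected.

### 2) A Gaussian Lemma

**Lemma 4.** *Let $Z$ have independent $\mathcal N(0,I_d/d)$ columns, the first of which is $u$. An observer with independent side randomness adaptively makes finitely many column measurements $Zc$ and at most $Q$ row measurements $v^\top Z$. It then outputs a unit vector $e$. Call $h$ a mask for $u$ if $h_1=1$, $\|h\|^2\le1.2$ and $h$ is orthogonal to every measured $c$. For fixed $Q$, uniformly over observers,*

$$\Pr\big(\text{a mask exists and }\langle u,e\rangle>1/2\big)\to0\qquad(d\to\infty).$$

*Proof.* Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the measured vectors $v$ and $c$, respectively. Apply Gaussian conditioning one measurement at a time. Given the transcript, $Z$ is distributed as a fixed matrix plus $\Pi Z'\Pi'$, where $Z'$ is a fresh copy of $Z$. Hence $u$ has conditional covariance $\Pi'_{11}\Pi/d$.

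A mask lies in the range of $\Pi'$, so it forces $\Pi'_{11}\ge1/\|h\|^2\ge1/1.2$. A noncentral chi-square variable dominates the central one. Therefore the conditional probability of $\|u-e/2\|^2\le0.8$ is at most $\Pr(\chi^2_{d-Q}\le0.96d)\to0$. On the other hand, $\|u\|^2\le1.01$ with probability tending to one, and then $\langle u,e\rangle>1/2$ implies $\|u-e/2\|^2<0.76$. ∎

### 3) Stages and the Ideal Run

We divide the rounds into stages $1,\dots,T$. A *rule*, specified below, decides after each round whether the stage ends. It uses only the selections and link outcomes so far.

Let $F_i^{(j)}$ be (7) with $\tau_l$ replaced by $-1$ for all $l\ge j$. This function involves $u_j$ only through $v_{ij}$. It involves no $u_l$ with $l>j$ and no $z_{Pl}$ with $l\ge j$. In the *ideal run*, responses in stage $j$ are computed from $F_i^{(j)}$. The flat instance is left unchanged.

Let $Z$ collect all Gaussian vectors, with one noise column for each client and round. Fix a round $t$ and a client $i_0\in S$. We describe an observer that knows all coins and seeds and computes the query of $i_0$ in round $t$.

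- During a stage, it reconstructs each response when that response is delivered. Just before round $t$, it also reconstructs the remaining responses of $i_0$ in the current stage.
- When stage $j$ ends, it measures $u_j$, all $\zeta_{ij}$ and the noise columns of that stage. For each pair with a response in the stage, it also measures all $z_{Pl}$ with $0\le l<j$. These *revealed* columns determine all responses of the stage.

A client's responses are reconstructed in chronological order, so the query point is always known. The observer first measures $y^\top Z$. This determines the register gradients and all scalar coefficients. The $y$-part of the response is then a known vector plus $Zc$, with $c$ known, and the observer measures $Zc$. The coefficient of $v_{ij}$ is

$$-\chi_j\,\Gamma(2-\|y\|/100)\in[-1,0],\tag{10}$$

or $-1$ in the flat instance. The observer makes at most $kR$ row measurements. The final output is treated as a query in round $R+1$.

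**Lemma 5.** *Suppose that on $\mathcal E$ each such observer has a mask for the column $u_j$ of the current stage. Then, for large $d$, the ideal run completes $T$ stages within $R$ rounds with probability at least $1/2$.*

*Proof.* Columns $u_l$ with $l>j$ occur in no column measurement, so they have trivial masks. Apply Lemma 4 and take a union bound over rounds, clients and indices. With probability $1-o(1)$, every query and output in stage $j$ satisfies $\langle u_l,v\rangle\le\|v\|/2$ for all $l\ge j$ and $v\in\{x_l,y\}$.

On this event, $F_i^{(j)}=F_i$ near every query. The real and ideal runs therefore coincide until stage $T$ ends. If it has not ended, the output is not $\varepsilon_0$-stationary, by Appendix A. The real run succeeds with probability at least $2/3-o(1)$, which proves the claim. ∎

In particular, the expected number of completed stages is at least $T/2$. Each mask below has entry $1$ on $u_j$ and is zero wherever no value is specified. It vanishes on all revealed columns, so only responses of the current stage need checking.

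### 4) Rule A: Noise

Use the noisy instance with $\theta=0$. Let the observer treat every response as delivered at once. End a stage when it contains more than $\ell^2/100$ responses.

If an unfinished stage contains a response, then $\ell\ge10$ and $\sigma_0\ge\ell$. For each response, cancel (10) by an entry of size at most $1/\sigma_0$ on its noise column. This gives a mask with $\|h\|^2\le1.01$. By Lemma 5 and (9),

$$R\ge cT\,\frac{b^2}{ks}.\tag{11}$$

### 5) Rule B: Population Size

Let $n$ be even. Use the noiseless instance with $\theta=10\sqrt n$. End a stage when at least $n/2$ distinct clients have had a response of that stage delivered.

In an unfinished stage, these clients and $i_0$ lie in some set of exactly $n/2$ clients. Put $-1/\theta$ on $\zeta_{ij}$ for $i$ in this set, and $+1/\theta$ for the other clients. Then $h$ is orthogonal to the coefficient vector of $v_{ij}$ for every $i$ in the set, and $\|h\|^2=1.01$. Each completed stage contains at least $n/2$ responses and $n/2$ reports. By Lemma 5 and (9),

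$$R\ge cT\,\frac{n}{k\lambda}.\tag{12}$$

Rules A and B apply to both the chain and the flat instance.

### 6) Rule C: Triple Coincidences

Let $n$ be even. Use the noisy chain instance with $\theta=10$ and with offsets. Fix an integer $r\ge I_G$.

Call a response of the current stage $j$ *isolated* if its pair has so far had no other response in that stage. Assign a charge to each delivered response of the stage.

- **Type 1.** It is isolated, and its pair had no earlier response. The charge is $0$.
- **Type 2.** It is isolated, the previous response of its pair was in stage $j'$, and there are $A\ge1$ long indices in $[j',j)$. The charge is $1/(\ell^2A)$.
- **Type 3.** In all other cases, the charge is $1/\ell^2$.

Charges are updated after every round. End the stage after $r$ rounds, or earlier if its total charge exceeds $0.01$.

*The mask.* Put $-1/10$ on $\zeta_{i_0j}$ and $+1/10$ on the corresponding column of the partner of $i_0$. The inner product of $h$ with the coefficient vector of $v_{ij}$ is then $0$ for $i_0$, $2$ for its partner and $1$ for every other client. By (10), the responses of $i_0$ have zero residual inner product with $h$. Every other delivered response has a residual of size at most $2$.

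If a residual is nonzero, then $\chi_j>0$ and $\|y\|<200$. The first condition gives $\tau_l>\ell$ for every long $l<j$. On $\mathcal E$, the second gives $\omega'=1$ in all offset terms. Hence every $z_{Pl}$ with $l<j$ long has coefficient exactly $\pm\ell$ in that response. We cancel the residual according to its type.

- For Type 1, use an entry of size at most $1/(10\sqrt n)$ on $z_{P0}$. All such entries add at most $0.005$ to $\|h\|^2$.
- For Type 2, use equal entries of size at most $2/(\ell A)$ on the $A$ columns $z_{Pl}$ with $l\in[j',j)$ long. This adds at most four times the charge.
- For Type 3, the charge is at most $0.01$, so $\sigma_0\ge\ell\ge10$. Use an entry of size at most $2/\ell$ on the noise column. This also adds at most four times the charge.

The columns used in each correction are unrevealed and occur in no other measured response. For Types 1 and 2, this follows from isolation and the choice of $j'$. Thus $h$ is a mask, since $\|h\|^2\le1+0.02+0.005+0.04<1.2$.

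*The term $I_G$.* Take $r=I_G$. No response is delivered before the last round of a stage, so each stage lasts exactly $I_G$ rounds. Lemma 5 gives $R\ge TI_G$.

*The remaining terms.* Define $J$ by (3) with $\ell$ in place of $b$, and let $r_0$ solve $J(r_0)=1$. We claim that

$$R\ge cT\,(I_G+r_0/\Lambda).\tag{13}$$

This is already proved if $r_0<2\Lambda I_G$. Otherwise take $r=\lfloor r_0/\Lambda\rfloor\ge I_G$. Since $J(r)/r$ is nondecreasing, $J(r)\le1/\Lambda$. Since $r_0\ge1/(s\sqrt k)$, we also have

$$s\ell r\ge\frac1{2\Lambda\sqrt k}.\tag{14}$$

Consider a response of client $i$ in round $t$, and define three variables.

- $X$ indicates that a report coin of $i$ succeeds in rounds $t,\dots,t+r-1$.
- $Y$ indicates that another response coin of its pair succeeds in those rounds.
- $g$ is the time since the last earlier round in which its pair had a response, with $g=\infty$ if there was none.

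Put $w(g)=\min\{1,4\ell r/g\}$. The final charge of the response is at most

$$\ell^{-2}X\min\{1,\,Y+w(g)\}.\tag{15}$$

Indeed, delivery within the stage requires $X=1$, so only the case $Y=0$ and $g\ge4\ell r$ needs checking. The response is then isolated. If $g=\infty$, its charge is zero. Otherwise $g\le(j-j'+1)r$, because stages last at most $r$ rounds. This gives $A\ge\lfloor(j-j')/\ell\rfloor\ge g/(2\ell r)$, and (15) follows.

The variable $X$ is independent of the triple consisting of $Y$, $g$ and the occurrence of the response. It satisfies $\mathbb EX\le2\min\{1,\alpha r\}$. The variable $Y$ is independent of the occurrence of the response, and $\mathbb EY\le2sr$.

To bound the sum of $w(g)$, attribute each response with finite $g$ to the previous round in which its pair had a response. Each such pair and round receives at most two responses. Given the history through that round, the next gap equals any specified integer with probability at most $2s$, whatever the sampling policy. Its expected weight is therefore at most

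$$2s\sum_{1\le g\le1/s}w(g)+w(1/s)\ \le\ Cs\ell r\Big(1+\log_+\frac1{s\ell r}\Big)\ \le\ C\Lambda s\ell r,$$

where $\log_+=\max\{\log,0\}$ and the last step uses (14).

By (9), the expected sum of $\min\{1,Y+w(g)\}$ over all responses is at most $C\Lambda ksR\min\{1,s\ell r\}$. By (15), the expected total charge is at most

$$C\Lambda\,\frac{ksR}{\ell^2}\min\{1,\alpha r\}\min\{1,s\ell r\}=C\Lambda J(r)\frac Rr\le C\frac Rr.$$

Every completed stage lasts $r$ rounds or has charge above $0.01$. The expected number of completed stages is thus at most $CR/r$, and Lemma 5 proves (13).

### 7) Rule D: A Single Client

Let $S=\{i\}$. Use a noiseless two-function instance without offsets. Set $v_{1j}=2u_j$ for odd $j$, $v_{1j}=0$ for even $j$, and $v_{2j}=2u_j-v_{1j}$. These vectors are bounded and average to $u_j$, so Lemma 3 holds with an absolute smoothness constant.

Give client $i$ the rescaled $F_1/(2m_i)$, and give every other client the rescaled $F_2/(2(1-m_i))$. Since $1-m_i\ge m_i=M$, the choice (8) with $\theta=0$ is admissible.

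Index the stages by $j=1,3,5,\dots$, and end a stage at each successful report of client $i$. In stage $j$ of the ideal run, answer client $i$ from $F_1^{(j+1)}$ and all other clients from $F_2^{(j)}$.

Given the coins and seeds, everything known outside client $i$ is then determined by $u_1,\dots,u_{j-1}$. Everything known to client $i$ is determined by $u_1,\dots,u_j$. Apply Lemma 4 to observers that measure just these columns. As in Lemma 5, the real and ideal runs coincide with probability $1-o(1)$, and success requires at least $\lceil T/2\rceil$ reports.

In the noiseless flat instance with $\theta=0$, the servers know nothing about $u_1$ before the first report, so one report is required. By (9), both instances give

$$R\ge cT/\alpha.\tag{16}$$

### 8) Completing the Proof

Let $n$ be even. The flat versions of (11) and (12) give $R\ge c\Phi_G$. With (8), the chain version of (12) gives $R\ge c\kappa M\sqrt n/(k\lambda)$. If the value of $T$ in (8) is zero for this instance, then $\kappa M\le C\sqrt n$, and the same bound follows from $R\ge c\Phi_G$.

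The number $r_0$ agrees, up to constants, with the sum of the last four terms of (2). So (13) supplies all other terms of $\kappa M\Psi_G/\Lambda$. If the value of $T$ in (8) is zero for Rule C, then $\kappa M\le C$, and we use $\Psi_G\le6\Phi_G$ instead.

Let $n=1$. Then $\Phi_G$ and $\Psi_G$ are both $O(b^2/s+1/\alpha)$. The flat and chain versions of (11) and (16) give $R\ge c(1+\kappa M)(b^2/s+1/\alpha)$.

In all cases, $R\ge c(\Phi_G+\kappa M\Psi_G)/\Lambda$. Maximizing over $G$ completes the proof. ∎

## References

[1] W. Wei, Z. Lin, X. Liu, H. Du, D. Niyato, and X. Chen, "Optimizing split federated learning with unstable client participation," arXiv:2509.17398, 2025.

[2] C. Thapa, M. A. P. Chamikara, S. Camtepe, and L. Sun, "SplitFed: When federated learning meets split learning," in *Proc. AAAI*, 2022.

[3] Z. Lin, G. Qu, W. Wei, X. Chen, and K. K. Leung, "AdaptSFL: Adaptive split federated learning in resource-constrained edge networks," arXiv:2403.13101, 2024.

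[4] P. Han, C. Huang, G. Tian, M. Tang, and X. Liu, "Convergence analysis of split federated learning on heterogeneous data," in *Proc. NeurIPS*, 2024.

[5] S. J. Reddi, S. Sra, B. Póczos, and A. Smola, "Fast incremental method for smooth nonconvex optimization," in *Proc. IEEE CDC*, 2016.

[6] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[7] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *Proc. NeurIPS*, 2018.

[8] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," in *Proc. NeurIPS*, 2018.

[9] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, pp. 71–120, 2020.

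[10] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, pp. 165–214, 2023.

[11] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[12] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[13] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," in *Proc. COLT*, 2021.

[14] Y. Arjevani, A. Daniely, S. Jegelka, and H. Lin, "On the complexity of minimizing convex finite sums without using the indices of the individual functions," arXiv:2002.03273, 2020.

[15] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *Proc. NeurIPS*, 2023.

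[16] Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh, and A. Gasnikov, "Beyond aggregate drift: Optimal client-specific windows in federated learning," arXiv:2610.15543, 2026.

[17] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," *Trans. Mach. Learn. Res.*, 2022.
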